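# A Memory–Communication Trade-off for Linear Speedup of Distributed SGD on Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Agrawal showed that quantized distributed SGD keeps its $\mathcal O(1/\sqrt{MK})$ rate on partitioned data if each coordinate is sent with about $\frac12\log_2(mp)$ extra bits, where $m$ is the local mini-batch size and $p$ is the averaging period. We show that the need for these bits is governed by memory. Suppose that $n$ nodes each send one message per round, of $b\ge1$ bits per coordinate on average, and that the whole system keeps $S$ bits between rounds. In dimension $N$, with noise level $\sigma$ and heterogeneity $\varsigma$, the critical precision is

$$\lambda\approx\tfrac12\log_2\min\{mp\varsigma^2/\sigma^2,\ nN/S\}.$$

We prove that on smooth convex problems every such algorithm has worst-case error larger than the full-precision rate by a factor $\Omega(\sqrt{\lambda/b})$. The quantizer may be biased and the optimizer is arbitrary. For light-tailed noise, polynomially large $K$ and enough memory for a few models, a grouped modular scheme matches this bound with $\lambda+\mathcal O(\log\log K)$ in place of $\lambda$. The scheme also applies to non-convex objectives.

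## 1 Introduction

Data-parallel SGD has *linear speedup* if its error after $K$ iterations is $\mathcal O(1/\sqrt{MK})$, where $M=mn$ is the total mini-batch size on $n$ nodes. Quantization is useful only to the extent that it preserves this rate.

Jiang and Agrawal [1] found that the precision sufficient for linear speedup depends on where the data are stored. On shared data, a quantizer with relative variance $q=\Theta(1)$ is enough. On partitioned data, their Corollary 3 asks for $q=\Theta(1/m)$. Their algorithm PQASGD, which communicates every $p$ iterations, asks for $q=\Theta(1/(mp))$. This costs about $\frac12\log_2(mp)$ extra bits per coordinate, so periodic averaging saves a factor of $p/\log p$ instead of $p$.

The overhead arises because local gradients stay large when their average is small. Later methods such as DIANA [2] avoid it by remembering a reference gradient for every node, which takes $n$ model-sized vectors. The algorithms of [1] remember only the model. This leaves open whether a better quantizer, server momentum or a few shared references could remove the overhead cheaply.

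We answer this question for the problem

$$\min_{x\in\mathbb R^N} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F_i(x;\zeta). \tag{1}$$

**Contributions** Let $S$ be the number of bits that the server and the nodes together keep between rounds, and set

$$\chi=\frac{mp\varsigma^2}{\sigma^2},\qquad \lambda=\max\left\{1,\ \frac12\log_2\min\left\{\chi,\ \frac{n}{S/N+\log_2(2K)}\right\}\right\}. \tag{2}$$

We first prove that linear speedup on convex problems needs $\Omega(\lambda)$ bits per coordinate, for any algorithm with one uplink message per node per round (Theorem 1). The hard problems are quadratics with Gaussian noise and a fixed partition. Thus the logarithmic overhead of [1] is necessary until $\chi$ reaches about $nN/S$. For large $\chi$, and $\log K\ll n$, linear speedup at constant precision needs $\Omega(nN)$ bits of memory.

We then give an algorithm that has linear speedup with $\lambda+\mathcal O(\log\log K)$ bits, for light-tailed noise, polynomially large $K$ and $S\gtrsim N\log K$ (Theorem 2). In particular, the overhead can be capped near $\frac12\log_2 n$ with a constant number of model-sized vectors. When $\lambda\gtrsim\log\log K$, the two theorems determine the convex minimax rate up to a constant.

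## 2 Related Work

**Quantization on Partitioned Data** QSGD [3] is the basic unbiased quantizer, and its interaction with heterogeneity is analyzed in [1, 4]. DIANA [2] and Artemis [5] remove the heterogeneity term with per-node references. Wyner–Ziv estimators [6] use references held only by the server.

**Modular Aggregation** Decoding a sum from residues goes back to Körner and Marton [7]. Krithivasan and Pradhan [8] developed the lattice version for Gaussian sources, and Wagner [9] gave converses for two encoders. Bonawitz *et al.* [10] combined random rotation with modular wrapping in federated learning. Our algorithm applies their encoding to groups of nodes, with one reference per group.

**Lower Bounds** The closest result is that of Mayekar and Tyagi [11]. They show that memoryless quantization to $b$ bits per coordinate slows convex optimization by a factor $\sqrt{\max\{1,1/b\}}$. This bound, like the Fisher information bounds of Barnes *et al.* [12], shows no loss beyond a constant once $b\ge1$. Alistarh and Korhonen [13] bound the total number of bits needed for a given accuracy, and He *et al.* [14] consider worst-case compressors. To our knowledge, no earlier bound relates the precision needed for linear speedup to heterogeneity and memory.

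Our proof uses the van Trees argument [15], as [12] does, and Ball's Markov type inequality for Hilbert space [16]. Collecting a logarithm from many scales is familiar from the streaming bound of Braverman, Garg and Woodruff [17]. Viola [18] proves a related $\Omega(n\log n)$ bound for testing an exact modular sum.

## 3 Analysis of Quantized Communication with Bounded Memory

### 3.1 Notation and Assumptions

**Notation**

- $\|\cdot\|$ is the Euclidean norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.
- $H$, $h$ and $I$ are entropy, differential entropy and mutual information, in nats.
- $f^*=\inf f$, and the initial point is $x_0=0$.
- $C$ is a sufficiently large absolute constant that may change between occurrences.

**Assumptions** The following hold for all $x$ and $i$.

- (A1) $\nabla f_i$ is $L$-Lipschitz.
- (A2) $\nabla F_i(x;\zeta)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.
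- (A3) $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$.
- (A4) $\mathbb P(\|\nabla F_i(x;\zeta)-\nabla f_i(x)\|\ge u)\le2\exp(-u^2/(4\sigma^2))$ for all $u\ge0$.

The first three are the assumptions of [1]. The fourth is needed only for our upper bound. Let $\mathcal C$ be the class of problems satisfying (A1)–(A4) in which every $f_i$ is convex and $f$ has a minimizer of norm at most $R$.

**Algorithms** A *$(b,S)$-algorithm* runs for $T=K/p$ rounds. Between rounds, the server and the nodes hold bit strings of fixed lengths that total at most $S$. We call these strings the *state*. A round has three steps.

1. The server sends each node anything it can compute from its string, free of charge.
2. Each node draws $mp$ independent stochastic gradients at adaptively chosen points, sends one message and rewrites its own string.
3. The server rewrites its string using the messages.

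Messages use prefix-free codes, which may depend on what the server sent. Their expected total length is at most $bnNT$ on every problem under consideration. The output $\hat x$ is computed from the final state.

Computation and working memory within a round are unlimited. All parties may use the round index, the problem constants, fresh private randomness and a shared random source $U$.

The model is stored only once, since the server can rebroadcast it. PQASGD with $B$-bit parameters therefore has $S=NB$. Momentum, error feedback and control variates are allowed and count toward $S$.

### 3.2 Lower Bound

**Theorem 1.** *Let $b\ge1$ and $MK\ge\lambda\sigma^2/(LR)^2$. Define*

$$\lambda_-=\lambda-\tfrac12\log_2\lambda-10,\qquad \kappa_-=\max\{1,\lambda_-/b\}.$$

*For every $(b,S)$-algorithm there is a problem in $\mathcal C$ on which*

$$\mathbb Ef(\hat x)-f^*\ \ge\ \frac{\sigma R}{35}\sqrt{\frac{\kappa_-}{MK}}. \tag{3}$$

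The proofs are in the supplemental material. The idea is that linear speedup requires each new state to reflect the *sum* of that round's sampling noise. A small state can say very little about the noise at a typical single node. We show that these two facts are compatible only if the node's message is informative at about $\lambda$ different scales, and every scale costs entropy.

The same proof bounds the error of aggregation itself.

**Corollary 1.** *In the setting of Theorem 1, let $\bar g_t$ be the average of the $Mp$ stochastic gradients of round $t$, evaluated at a point determined by the preceding state. Let $\hat g_t$ be any vector computed from the states before and after that round, such as the rescaled model update. On some problem in $\mathcal C$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\hat g_t-\bar g_t\|^2\ \ge\ \Big(1-\frac1{\kappa_-}\Big)\frac{\sigma^2}{Mp}. \tag{4}$$

As $\lambda\to\infty$, making the quantization error negligible next to the sampling error therefore requires $b\ge(1-o(1))\lambda$.

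**Linear Speedup** Suppose an algorithm guarantees error $c\sigma R/\sqrt{MK}$ on $\mathcal C$. By (3), it has $b\ge\lambda_-/(35c)^2$. This has two consequences.

First, suppose that the algorithm keeps $\mathcal O(1)$ vectors of $B$-bit numbers, that $\varsigma=\Theta(\sigma)$, and that $mp\le n/(B+\log_2 2K)$. Then $b=\Omega(\log mp)$. In this range the logarithm in the $p/\log p$ saving of PQASGD cannot be removed by any choice of quantizer or optimizer.

Second, suppose that $b$ and $c$ are constants. Then $\lambda$ is bounded. Once $\chi$ exceeds a constant depending on $b$ and $c$, this forces $S/N+\log_2(2K)=\Omega(n)$. For $\log K\ll n$, the memory used by per-node references is thus necessary up to the word length.

## 4 Grouped Modular Averaging SGD

We split the nodes into groups of size at most $k$. The server remembers the latest gradient sum of each group. Between rounds, that sum changes by about $\sqrt k$ times the noise of one node, however heterogeneous the data are. Residues of about $\frac12\log_2k$ bits are enough to recover it.

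We consider two cases. In the *convex case*, the problem is in $\mathcal C$ and $\Pi$ is the projection onto the ball of radius $R$. In the *non-convex case*, (A1)–(A4) hold and $f(0)-f^*\le\Delta$. There we set $R=\sqrt{\Delta/L}$ and let $\Pi$ be the identity.

Let $\ell=\lceil\log_2K\rceil$, $\lambda_+=\lambda+C\log_2\ell$ and $\kappa_+=\max\{1,\lambda_+/b\}$. The parameters are

$$T'=\Big\lfloor \frac T{\kappa_+}\Big\rfloor,\quad \bar\sigma=\frac{\sigma}{\sqrt{Mp}},\quad \gamma=\frac{R}{\bar\sigma\sqrt{T'}},\quad \phi=\frac{\sigma}{\ell\sqrt{mpN}},\quad \psi=\frac{\gamma\phi}{\sqrt n}.$$

Integers are stored in words of $B=3\ell+2$ bits. We use $s=\min\{n,\lfloor S/(NB)\rfloor-3\}$ groups of size at most $k=\lceil n/s\rceil$. The modulus $P$ is the least power of two above $C\sqrt k\,\ell^2$. We write $\mathrm{SR}$ for independent unbiased rounding of each coordinate to an adjacent integer.

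---

**Algorithm 1** Grouped modular averaging SGD

---

For $t=0,\dots,T'-1$:

1. The server broadcasts $x_t$. A fresh uniformly random orthogonal matrix $O_t$ is read from $U$.
2. Node $i$ averages $mp$ stochastic gradients at $x_t$ to get $g_i$, and sets $z_i=\mathrm{SR}(O_tg_i/\phi)$.
3. If $t=0$ or $\chi\le k$, node $i$ sends $z_i$ in an Elias code. For each group $G$, the server sets $y_G=\sum_{i\in G}z_i$.
4. Otherwise, node $i$ sends $z_i\bmod P$. The server takes $y_G$ to be the integer vector nearest to $O_tc_G$ that is congruent to $\sum_{i\in G}z_i$ modulo $P$.
5. The server stores the nearest integer vector to $O_t^\top y_G$ as the new reference $c_G$.
6. The server sets $\hat g=\frac\phi nO_t^\top\sum_Gy_G$ and $x_{t+1}=\psi\,\mathrm{SR}(\Pi(x_t-\gamma\hat g)/\psi)$.

The remaining rounds are silent. The output is $\hat x=\frac1{T'}\sum_{t<T'}x_t$. If a stored integer overflows, the algorithm stops and outputs $0$.

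---

**Convergence Rate** Let $\Lambda=\max\{2,n,m,p,N,\varsigma/\sigma,LR/\sigma,\sigma/(LR)\}$.

**Theorem 2.** *Let $b\ge1$, $K\ge\Lambda^C$ and $S\ge CN\ell$. Then Algorithm 1 is a $(b,S)$-algorithm. In the convex case,*

$$\mathbb Ef(\hat x)-f^*\le5\sigma R\sqrt{\frac{\kappa_+}{MK}}. \tag{5}$$

*In the non-convex case there is an event $\mathcal E$ of probability at least $1-2/\sqrt K$ such that*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1{T'}\sum_{t<T'}\|\nabla f(x_t)\|^2\Big]\le5\sigma\sqrt{\frac{L\Delta\,\kappa_+}{MK}}. \tag{6}$$

Combining (3) and (5) gives the minimax rate.

**Corollary 2.** *Under the conditions of Theorem 2, if $\lambda\ge C\log_2\ell$, the best worst-case error of a $(b,S)$-algorithm on $\mathcal C$ is*

$$\Theta\left(\frac{\sigma R}{\sqrt{MK}}\sqrt{\max\Big\{1,\frac\lambda b\Big\}}\right). \tag{7}$$

With $b=\lambda_+$ and correct decoding, $\hat g$ differs from the exact average only by a rounding error of variance at most $\bar\sigma^2/(4\ell^2)$. Compared with Corollary 1, this identifies the coefficient $\frac12$ in (2). To leading order, while memory is the binding term in (2), one more bit per coordinate replaces a factor of four in memory.

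## 5 Conclusion

On partitioned data, the precision needed for linear speedup is set by the smaller of two quantities: the heterogeneity-to-noise ratio and the number of nodes per stored model. The prescription of [1] has the right order in the first regime and can be improved in the second.

Our lower bound concerns convex suboptimality, and we do not prove a matching bound for the non-convex criterion in (6). It does not cover several exchanges within one round. We have not optimized the additive constant in $\lambda_-$, so the bound describes scaling and gives no useful number for a small cluster.

# Supplemental Materials

## A Proofs to theorems in the paper

We use two standard inequalities.

**Inequality 1.** If $\xi\sim\mathcal N(0,wI_N)$, then for any $W$,

$$\|\mathbb E[\xi\mid W]\|_{L^2}^2\le2w\,I(\xi;W). \tag{8}$$

This holds because a law with mean $u$ has relative entropy at least $\|u\|^2/(2w)$ with respect to $\mathcal N(0,wI_N)$.

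**Inequality 2** ([19]). A sum of $j$ independent centered vectors in $\mathbb R^N$ with the tail bound in (A4) has norm at most $C\sigma\sqrt{j\ln(2N/\epsilon)}$ with probability at least $1-\epsilon$.

The first lemma says that a message must be long if it helps to approximate, additively, a noise vector that is nearly independent of each of two observations.

**Lemma 1.** *Let $A,B$ be random elements. Let $\Gamma$ be a function of $A$ alone and also of $B$ alone, and let $Q$ be a discrete function of $B$. Let $\xi\sim\mathcal N(0,wI_N)$ be a function of $(A,B)$ with $I(\xi;A)\le\eta N$ and $I(\xi;B)\le\eta N$, where $\eta>0$. Suppose that for some $r>0$ and square-integrable $\alpha,\beta$,*

$$\mathbb E\|\xi-\alpha(A)-\beta(Q,\Gamma)\|^2\le(1-r)Nw.$$

*Then*

$$H(Q\mid\Gamma)\ge\frac{Nr}2\Big(\ln\frac r\eta-11\Big). \tag{9}$$

***Proof.*** We may assume $r\ge\eta$ and $H(Q\mid\Gamma)<\infty$. Regard $\beta$ as a function of $B$, and put $G=\alpha+\beta$ and $g=\|G\|_{L^2}$. The hypothesis reads $2\mathbb E\langle G,\xi\rangle\ge g^2+rNw$. Hence $g>0$ and

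$$\mathbb E\langle G,\xi\rangle\ge g\sqrt{rNw}. \tag{10}$$

*A resampling chain.* Let $V_0=B$ and $V_1=A$. Continue as a Markov chain, drawing alternately from the law of $B$ given $A$ and the law of $A$ given $B$. Every consecutive pair is a copy of $(A,B)$, up to order. The value of $\Gamma$ is constant along the chain.

Let $\xi_t$ and $G_t$ be the values of $\xi$ and $G$ on the pair $(V_{t-1},V_t)$. The alternating sum telescopes:

$$\Psi_t:=\sum_{j=1}^t(-1)^{j-1}G_j=\begin{cases}\beta(V_0)+\alpha(V_t),&t\text{ odd},\\ \beta(V_0)-\beta(V_t),&t\text{ even}.\end{cases}$$

Thus $\Psi_t$ is a function of $(Q,V_t)$, where $Q$ always denotes the value at $V_0$.

*The norm of $\Psi_t$.* On square-integrable functions of $B$, the operator $\mathcal Tu=\mathbb E[\mathbb E[u\mid A]\mid B]$ is self-adjoint with spectrum in $[0,1]$. Since $1-x^j\le j(1-x)$ on this interval,

$$\|\Psi_{2j}\|_{L^2}^2=2\langle\beta,(\mathrm{Id}-\mathcal T^j)\beta\rangle_{L^2}\le2j\,\|\beta-\mathbb E[\beta\mid A]\|_{L^2}^2\le2jg^2.$$

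The triangle inequality handles odd indices, so for all $t\geq0$,

$$\|\Psi_t\|_{L^2}\le(\sqrt t+1)g. \tag{11}$$

*Correlation with the last step.* By the Markov property, (8) and (11),

$$|\mathbb E\langle\Psi_{t-1},\xi_t\rangle|=|\mathbb E\langle\Psi_{t-1},\mathbb E[\xi_t\mid V_{t-1}]\rangle|\le(\sqrt t+1)g\sqrt{2\eta Nw}.$$

Since $\Psi_t=\Psi_{t-1}\pm G_t$, (10) gives

$$|\mathbb E\langle\Psi_t,\xi_t\rangle|\ge g\sqrt{Nw}\,\big(\sqrt r-(\sqrt t+1)\sqrt{2\eta}\big).$$

As $\Psi_t$ is a function of $(Q,V_t)$, Cauchy–Schwarz and (11) yield

$$\|\mathbb E[\xi_t\mid Q,V_t]\|_{L^2}\ge\sqrt{Nw}\,\Big(\frac{\sqrt r}{\sqrt t+1}-\sqrt{2\eta}\Big)_+. \tag{12}$$

*Summing over scales.* The variables $Q,V_{t-1},V_t$ form a Markov chain. Therefore

$$\begin{aligned}H(Q\mid V_t)-H(Q\mid V_{t-1})&=I(Q;V_{t-1}\mid V_t)\ \ge\ I(Q;\xi_t\mid V_t)\\&=I(\xi_t;Q,V_t)-I(\xi_t;V_t)\\&\ge\frac N2\Big(\frac r{(\sqrt t+1)^2}-\frac{2\sqrt{2r\eta}}{\sqrt t+1}-2\eta\Big).\end{aligned}$$

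The last line uses (8), (12) and $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$.

Sum over $1\le t\le\tau:=\lfloor r/\eta\rfloor$. The left side is at most $H(Q\mid V_\tau)\le H(Q\mid\Gamma)$. Comparison with integrals gives

$$\sum_{t\le\tau}\frac1{(\sqrt t+1)^2}\ge\ln(\tau+1)-1-2\ln2,\qquad\sum_{t\le\tau}\frac1{\sqrt t+1}\le2\sqrt\tau.$$

Now (9) follows from $1+2\ln2+4\sqrt2+2<11$. $\square$

The second lemma reduces one round of an algorithm to $n$ instances of Lemma 1.

**Lemma 2.** *Let $a=(a_1,\dots,a_n)$ be square-integrable and jointly distributed with $Z$. Let $\xi_1,\dots,\xi_n$ be i.i.d. $\mathcal N(0,wI_N)$ and independent of $(a,Z)$. Put $X_i=a_i+\xi_i$ and $\Xi=\sum_i\xi_i$. Using independent fresh randomness, generate each discrete $Q_i$ from $(X_i,Z)$, and then $Z'$ from $(Z,Q_1,\dots,Q_n)$. Suppose $Z$ and $Z'$ each take at most $2^S$ values. Then there are $r_i\ge0$ and $\eta_i>0$ with*

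$$\|\mathbb E[\Xi\mid a,Z,Z']\|_{L^2}^2\le Nw\sum_ir_i, \tag{13}$$

$$N\sum_i\eta_i\le I(\xi;X)+2S\ln2, \tag{14}$$

$$H(Q_i\mid Z)\ge\frac{Nr_i}2\Big(\ln\frac{r_i}{\eta_i}-11\Big), \tag{15}$$

*where $0\ln0=0$.*

***Proof.*** Let $\mathcal F_i$ be generated by $(a,Z,Z',\xi_{\le i},Q_{\le i})$, and let $D_i=\mathbb E[\Xi\mid\mathcal F_i]-\mathbb E[\Xi\mid\mathcal F_{i-1}]$. Orthogonality of martingale increments gives

$$nNw=\|\mathbb E[\Xi\mid\mathcal F_0]\|_{L^2}^2+\sum_i\mathbb E\|D_i\|^2.$$

So (13) holds with $r_i=(1-\mathbb E\|D_i\|^2/(Nw))_+$.

Write $\varphi_w$ for the density of $\mathcal N(0,wI_N)$. Given $\mathcal F_i$, the density of $(\xi_{>i},Q_{>i})$ is proportional to

$$\mathbb P(Z'\mid Z,Q_1,\dots,Q_n)\prod_{j>i}\varphi_w(\xi_j)\,\mathbb P(Q_j\mid X_j=a_j+\xi_j,Z).$$

It depends on the conditioning only through $(Z,Z',Q_{\le i},a_{>i})$. Set

$$\Gamma_i=(Z,Z',Q_{<i},a_{>i}).$$

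Then $\mathbb E[\sum_{j>i}\xi_j\mid\mathcal F_i]$ is a function of $(Q_i,\Gamma_i)$, which we call $-\beta_i$. The same observation at index $i-1$ shows that $\mathbb E[\sum_{j\ge i}\xi_j\mid\mathcal F_{i-1}]$ is a function $\alpha_i$ of $(a_i,\Gamma_i)$. Hence

$$D_i=\xi_i-\alpha_i(a_i,\Gamma_i)-\beta_i(Q_i,\Gamma_i).$$

Define

$$A_i=(a_i,\Gamma_i),\qquad B_i=(X_i,Q_i,\Gamma_i),\qquad N\eta_i=I(\xi_i;A_i)+I(\xi_i;B_i).$$

Here $\eta_i>0$ because $\xi_i$ and $X_i$ are correlated. If $r_i>0$, Lemma 1 and $H(Q_i\mid Z)\ge H(Q_i\mid\Gamma_i)$ give (15). If $r_i=0$, (15) is trivial.

It remains to prove (14). Since $\xi_i$ is independent of $(a,Z,\xi_{<i},Q_{<i})$,

$$I(\xi_i;A_i)\le I(\xi_i,Q_i;Z'\mid a,Z,\xi_{<i},Q_{<i}).$$

By the chain rule these terms sum to at most $H(Z')\le S\ln2$.

Next, $B_i$ is generated from $(X,Z,\xi_{>i})$ and fresh randomness, because $a_{>i}=X_{>i}-\xi_{>i}$. Thus

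$$I(\xi_i;B_i)\le I(\xi_i;X,Z,\xi_{>i})=I(\xi_i;X,Z\mid\xi_{>i}).$$

These terms sum to $I(\xi;X,Z)\le I(\xi;X)+S\ln2$. $\square$

***Proof to Theorem 1.*** Write $\kappa=\kappa_-$ and set

$$w=\frac{\sigma^2}{mpN},\qquad v=\frac{\varsigma^2}{2N},\qquad\rho^2=\frac{w\kappa}{nT},\qquad\mu=\frac{\rho\sqrt N}R.$$

Then $\rho\sqrt N=\sigma\sqrt{\kappa/(MK)}$. Since $\kappa\le\lambda$, the condition on $MK$ gives $\mu\le L$.

*Step 1: the hard problems.* Let

$$F_i(x;\zeta)=\frac\mu2\|x\|^2-\langle a_i+\zeta,x\rangle,\qquad\zeta\sim\mathcal N(0,\sigma^2I_N/N).$$

The vectors $a_i=\theta+\delta_i$ are drawn once, with $\theta$ and $\delta$ independent.

- The coordinates of $\theta$ are independent, with density $\rho^{-1}\cos^2(\pi u/(2\rho))$ on $[-\rho,\rho]$. Write $\nu$ for the density of $\theta$. It satisfies $\mathbb E\|\nabla\ln\nu(\theta)\|^2=N\pi^2/\rho^2$.
- The vector $\delta$ is a centered isotropic Gaussian of variance $v$ on the subspace $\sum_i\delta_i=0$, conditioned on $\sum_i\|\delta_i\|^2\le n\varsigma^2$. This event has probability at least $1/2$ by Markov's inequality.

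Every such problem satisfies (A1)–(A3). It satisfies (A4) because $\mathbb E\exp(\|\zeta\|^2/(4\sigma^2))=(1-\frac1{2N})^{-N/2}\le2$. Its minimizer $\theta/\mu$ has norm at most $R$, so it belongs to $\mathcal C$.

A query at any point is equivalent to observing $a_i+\zeta$. In round $t$, the mean of node $i$'s observations is $X_{t,i}=a_i+\xi_{t,i}$ with $\xi_{t,i}\sim\mathcal N(0,wI_N)$. The residuals about this mean are independent of $(a,\xi_t)$, so they can be treated as private randomness.

Include the server's randomness in $U$. Let $Z_t$ be the state after round $t$, and append each node's new string to its message. Conditionally on $U$, every round now has the form in Lemma 2. The average message has at most $b+S/(nN)$ bits per coordinate.

*Step 2: the state retains little of the noise.* Put $\Xi_t=\sum_i\xi_{t,i}$ and $J_t=\mathbb E[\Xi_t\mid a,U,Z_{t-1},Z_t]$. We claim that

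$$\sum_{t=1}^T\|J_t\|_{L^2}^2\le\frac{TnNw}\kappa. \tag{16}$$

This is immediate if $\kappa=1$. Assume therefore that $\lambda_->b$. Then $\lambda>1$, so $4^\lambda$ equals the minimum in (2).

For one round, $I(\xi;X)=h(X)-h(a)$. It splits into independent mean and zero-sum parts. Since $\nu\le\rho^{-N}$, the Gaussian maximum entropy bound shows that the mean part is at most

$$\frac N2\ln\frac{2\pi e(\rho^2+w/n)}{\rho^2}\le\frac N2\ln(2\pi e\cdot2K).$$

The zero-sum subspace has dimension $d=(n-1)N$. Let $\xi^\perp$ be the component of $\xi$ in it. The density of $\delta$ is at most twice the Gaussian density, and entropy is at most cross-entropy with that Gaussian. Hence

$$h(\delta)\ge\frac d2\ln(2\pi v)+\frac{\mathbb E\|\delta\|^2}{2v}-\ln2,\qquad h(\delta+\xi^\perp)\le\frac d2\ln(2\pi v)+\frac{\mathbb E\|\delta\|^2+dw}{2v}.$$

The zero-sum part is thus at most $nN/\chi+\ln2$. By (14), in every round and for every value of $U$,

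$$\frac1n\sum_i\eta_i\le\frac1\chi+\frac52\cdot\frac{S/N+\log_2(2K)}n\le4^{1-\lambda}.$$

Let $\bar r$ be the average of the $r_i$ over nodes, rounds and $U$. The entropy of a prefix-free message is at most $\ln2$ times its expected length. The function $r\ln(r/\eta)$ is jointly convex and non-increasing in $\eta$. Averaging (15), and using $11/(2\ln2)<8$ and $S/(nN)\le4^{-\lambda}$, we get

$$b+4^{-\lambda}\ge\bar r\,\big(\lambda-9+\tfrac12\log_2\bar r\big).$$

Suppose $\bar r>b/\lambda_-$. Then $\bar r>1/\lambda$, and the right side exceeds

$$\frac b{\lambda_-}(\lambda_-+1)\ge b+\frac1\lambda>b+4^{-\lambda},$$

a contradiction. Therefore $\bar r\le1/\kappa$, and (13) gives (16).

*Step 3: the final error.* Put $\hat\theta=\mu\hat x$, so that $f(\hat x)-f^*=\|\hat\theta-\theta\|^2/(2\mu)$. We may assume that $\varepsilon:=\|\hat\theta-\theta\|_{L^2}$ is finite.

Given all the $X_{t,i}$, the law of $\hat\theta$ does not depend on $\theta$. Also, $\nu$ vanishes on the boundary of its cube. Integration by parts in $\theta$ therefore gives

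$$N=\mathbb E\Big\langle\hat\theta-\theta,\ \nabla\ln\nu(\theta)+\frac1w\sum_t\Xi_t\Big\rangle. \tag{17}$$

Given $(a,U)$, the states form a Markov chain. Thus $Y_t=\mathbb E[\hat\theta\mid a,U,Z_t]$ is a martingale, and

$$\sum_t\|Y_t-Y_{t-1}\|_{L^2}^2\le\|\hat\theta-Y_0\|_{L^2}^2\le\varepsilon^2.$$

The vector $\Xi_t$ is centered and independent of $(a,U,Z_{t-1})$. It is also conditionally independent of $\hat\theta$ given $(a,U,Z_t)$. Consequently,

$$\mathbb E\langle\hat\theta-\theta,\Xi_t\rangle=\mathbb E\langle Y_t-Y_{t-1},\Xi_t\rangle=\mathbb E\langle Y_t-Y_{t-1},J_t\rangle.$$

Substituting in (17), and applying Cauchy–Schwarz and (16),

$$N\le\varepsilon\Big(\frac{\pi\sqrt N}\rho+\sqrt{\frac{TnN}{w\kappa}}\Big)=\frac{\varepsilon(\pi+1)\sqrt N}\rho.$$

The expected error over the random problem is therefore

$$\frac{\varepsilon^2}{2\mu}\ge\frac{R\rho\sqrt N}{2(\pi+1)^2}\ge\frac{\sigma R}{35}\sqrt{\frac\kappa{MK}}.$$

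Some problem in $\mathcal C$ has at least this error. $\square$

***Proof to Corollary 1.*** On the problems above, $\bar g_t+\Xi_t/n$ is a function of $(a,U,Z_{t-1})$. Hence

$$\mathbb E\|\hat g_t-\bar g_t\|^2\ge\frac{\|\Xi_t-J_t\|_{L^2}^2}{n^2}=\frac{nNw-\|J_t\|_{L^2}^2}{n^2}.$$

Average over $t$, and use (16) and $Nw/n=\sigma^2/(Mp)$. $\square$

***Proof to Theorem 2.*** Consider the *ideal process*, in which $y_G=\sum_{i\in G}z_i$ always and nothing overflows. With the same randomness, Algorithm 1 agrees with it until the first decoding error or overflow. For $K\ge\Lambda^C$ we have $\kappa_+\le C\ell$, $T'\ge T/(2\kappa_+)$ and $\gamma L\le K^{-1/3}\le1/2$.

*Step 1: convergence of the ideal process.* The direction $\hat g$ is unbiased, with variance at most $\bar\sigma^2+N\phi^2/(4n)\le\frac54\bar\sigma^2$. Rounding the iterate is unbiased. It adds variance at most $N\psi^2/4\le\gamma^2\bar\sigma^2/4$ and moves the iterate by at most $\gamma\bar\sigma\le R$.

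In the convex case, let $x^*$ be a minimizer with $\|x^*\|\le R$. Non-expansiveness of $\Pi$, convexity and $\|\nabla f\|^2\le2L(f-f^*)$ give

$$\mathbb E\|x_{t+1}-x^*\|^2\le\mathbb E\|x_t-x^*\|^2-\gamma\,\mathbb E[f(x_t)-f^*]+\tfrac32\gamma^2\bar\sigma^2.$$

Summing,

$$\frac1{T'}\sum_{t<T'}\mathbb E[f(x_t)-f^*]\le\frac{5R\bar\sigma}{2\sqrt{T'}}. \tag{18}$$

Also $\|x_t\|\le2R$, so $\|\nabla f(x_t)\|\le3LR$.

In the non-convex case, smoothness gives

$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\tfrac\gamma2\|\nabla f(x_t)\|^2+\tfrac34L\gamma^2\bar\sigma^2.$$

Summing,

$$\frac1{T'}\sum_{t<T'}\mathbb E\|\nabla f(x_t)\|^2\le\frac{7LR\bar\sigma}{2\sqrt{T'}}. \tag{19}$$

Moreover, $f(x_t)-f^*+\frac34L\gamma^2\bar\sigma^2(T'-t)$ is a non-negative supermartingale that starts at no more than $\frac74LR^2$. By the maximal inequality, with probability at least $1-K^{-1/2}$,

$$\|\nabla f(x_t)\|\le3LRK^{1/4}\quad\text{for all }t. \tag{20}$$

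In the convex case (20) always holds.

*Step 2: decoding.* For a group $G$, let $u_t=\sum_{i\in G}g_i/\phi$ in round $t$. Let $y_t$ be the ideal value of $y_G$, and let $c_t$ be the reference available at the start of that round. With probability at least $1-1/K$, the following hold for all groups and rounds, the last for $t\ge1$:

$$\Big\|\sum_{i\in G}(g_i-\nabla f_i(x_t))\Big\|\le C\sigma\sqrt{\frac{|G|\ell}{mp}},$$

$$\|y_t-O_tu_t\|_\infty\le C\sqrt{k\ell},$$

$$\|O_t(u_t-c_t)\|_\infty\le C\sqrt{\ell/N}\,\|u_t-c_t\|.$$

The first bound is Inequality 2, and the second is Hoeffding's inequality. The third is concentration on the sphere, since $O_t$ is independent of $u_t-c_t$. A union bound over at most $3K^3$ events gives the stated probability. Let $\mathcal E$ be the event that these bounds and (20) hold.

On $\mathcal E$ we have $\|\hat g\|\le3LRK^{1/4}+C\sigma\sqrt\ell$, and each step has length at most $\gamma(\|\hat g\|+2\bar\sigma)$. Since $\gamma L\le K^{-1/3}$ and $K\ge\Lambda^C$,

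$$kL\|x_t-x_{t-1}\|\le\sigma\sqrt{k/(mp)}.$$

By (A1) and the first bound, $\|u_t-u_{t-1}\|\le C\ell^{3/2}\sqrt{kN}$. By the second, $\|c_t-u_{t-1}\|\le C\sqrt{kN\ell}$. The second and third bounds then give

$$\|y_t-O_tc_t\|_\infty\le C\sqrt k\,\ell^2<P/2,$$

when the constant in $P$ is large enough. Every group sum is therefore decoded correctly on $\mathcal E$.

*Step 3: memory.* The nodes store nothing. The server stores $s$ references, the integer vector $x_t/\psi$, its running sum and a stop flag. These occupy at most $(s+3)NB\le S$ bits.

By (A3), $\sum_i\|\nabla f_i-\nabla f\|\le n\varsigma$. On $\mathcal E$, the bounds above and $K\ge\Lambda^C$ then give $\|c_t\|\le K$ and $\|x_{t+1}-x_t\|/\psi\le K$. All stored integers are at most $K^3$ in absolute value, so none overflows.

Algorithm 1 thus agrees with the ideal process on $\mathcal E$. Since $\bar\sigma/\sqrt{T'}\le\sigma\sqrt{2\kappa_+/(MK)}$, (19) implies (6).

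In the convex case the output always has norm at most $2R$. The complement of $\mathcal E$ therefore contributes at most $9LR^2/(2K)\le\sigma R/\sqrt{MK}$ to the expected error. Together with (18) and Jensen's inequality, this gives (5).

*Step 4: communication.* As $S\ge CN\ell$, we have $k\le1+2nNB/S$ and $S/N\ge\log_2(2K)$. Hence

$$\min\{\chi,k\}\le1+4B\cdot4^\lambda. \tag{21}$$

The Elias delta code, with a sign bit, represents an integer $z$ in at most

$$\log_2(1+|z|)+2\log_2\big(1+\log_2(1+|z|)\big)+C$$

bits. This bound is increasing and concave in $|z|$.

Suppose $\chi>k$. By Jensen's inequality, the first round costs $\mathcal O(\ell)\le T'$ expected bits per coordinate per node. Each later active round costs $\log_2P=\frac12\log_2k+\mathcal O(\log\ell)$.

Suppose $\chi\le k$. Then the algorithm sends no more than the ideal process does. By (18) or (19), and $K\ge\Lambda^C$, the time average of $\mathbb E\|\nabla f(x_t)\|^2$ is at most $\sigma^2/(mp)$. By (A2) and (A3), the average second moment of a transmitted integer is then at most $\ell^2(\chi+3)$. Since $\chi\le n\le K$, Jensen's inequality bounds the average cost by $\frac12\log_2(\chi+3)+\mathcal O(\log\ell)$.

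In both cases, (21) shows that the active rounds cost at most $\lambda_+$ bits per coordinate per node on average. The expected total is at most $\lambda_+nNT'\le bnNT$. $\square$
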